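# What the Trimmed Rounds Are Worth: Minimax Simple Regret of Heteroscedastic Linear Bandits, Profile by Profile

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a $d$-dimensional linear bandit with a fixed action set, where the noise variance of each round is revealed after the action. Let $S_k$ be the total precision $\sum_t\sigma_t^{-2}$ left after deleting the $k$ most precise rounds. Zhao et al. (2026) proved a simple regret bound of order $d/\sqrt{S_{\tilde O(d)}}$ and a lower bound of order $d/\sqrt{S_0}$. These can differ by an unbounded factor. We show that both can be improved, and that they meet at

$$\Phi=\max_{0\le k<d}\frac{d-k}{\sqrt{S_k}}.$$

For every multiset of variances with $S_{d-1}\ge d^2$, there are an action set and a rule for ordering the variances in response to the actions that force regret $\Phi/128$, even on a learner who knows the rule. No action set and rule force more than $O(\Phi\log^{9/2}d)$ on such a learner. For an unknown order fixed in advance, regret $O(\Phi\log^2d)$ is attainable, and a second lower bound nearly matches this on a broad class of profiles. That bound also shows that, on the unit ball, seeing the variances late can cost a factor of order $\sqrt{d/\log d}$.

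## 1 Introduction

Variance-aware bounds for linear bandits usually depend on the total variance $\Lambda=\sum_t\sigma_t^2$ (Zhou et al., 2021; Zhao et al., 2023). Zhao et al. (2026) showed that a fixed action set allows much more. Their algorithm VAEE has simple regret $\tilde O(d/\sqrt{S_\iota})$, where $\iota\approx2d\log(1+S_0/d)$, and they proved a lower bound $\Omega(d/\sqrt{S_0})$.

The two bounds agree when the best $\iota$ rounds hold a small share of the precision. They separate in the situation that motivates that paper, where a few nearly noiseless rounds dominate. The upper bound discards those rounds, while the lower bound treats their precision as freely divisible among all directions. This leaves a question:

> *For a given multiset of variances, what is the best possible simple regret?*

Our contributions are as follows.

- **A lower bound for every profile.** Regret $\Omega(\Phi)$ is unavoidable when the order of the variances may respond to the actions, a setting covered by the analysis of VAEE (Theorem 6.1). The only condition is $S_{d-1}\ge d^2$, which holds whenever $d/\sqrt{S_\iota}\le1$.
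- **A matching upper bound.** This lower bound cannot be raised by more than a power of $\log d$ (Theorem 4.1). The proof constructs a deterministic online design that works for every order.
- **Fixed but unknown orders.** One algorithm attains $O(\Phi\log^2d)$ for all fixed orders of a profile (Theorem 5.1). A random order already forces nearly this much regret when the untrimmed precision is spread out (Theorem 6.3).

Informally, each trimmed round removes one dimension from the problem.

**Table 1.** Orders of magnitude, omitting logarithmic factors.

| Variances | Lower bound of Zhao et al. | VAEE bound | Rate $\Phi$ |
|---|---|---|---|
| $d-j$ rounds with $\sigma=1/n$ and $n$ rounds with $\sigma=1$, where $1\le j\le d/2$, $n\gg d^2$ | $\sqrt d/n$ | $d/\sqrt n$ | $j/\sqrt n$ |
| $\sigma_t=2^{-t}$, $T\ge2d$ | $d\,2^{-T}$ | vacuous | $2^{d-T}$ |
| $T=d$, all $\sigma_t\le1/d$ | $d/\sqrt{S_0}$ | vacuous | $\sqrt\Lambda$ |

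**Notations.** We write $\ell=1+\ln d$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The letters $c,C$ denote positive absolute constants.

## 2 Related Work

**Heteroscedastic linear bandits.** The model goes back to Kirschner and Krause (2018). Jia et al. (2024) and He and Gu (2025) proved lower bounds in terms of $\Lambda$ for changing action sets. The closest work is Zhao et al. (2026), whose hypercube argument is one ingredient of Theorem 6.1. Theorem 6.3 uses a Gaussian prior on the ball, following Rusmevichientong and Tsitsiklis (2010), and a trace exponential, following Ahlswede and Winter (2002).

**Designs with few measurements.** Rounding methods for optimal designs need a sufficiently large multiple of $d$ measurements (Allen-Zhu et al., 2021). The recent fixed-design bounds of Maiti et al. (2026) rely on such rounding. Here we cannot afford to lose a constant fraction of the precise rounds. Volume sampling handles few measurements of equal precision (Avron and Boutsidis, 2013; Dereziński and Warmuth, 2018), and Section 5 uses its sequential form (Hough et al., 2006). Selecting vectors by averaging a matrix potential is an idea of Batson et al. (2012). The least-loaded rule in Section 5 comes from online machine covering (Woeginger, 1997).

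**From designs to decisions.** We recommend actions pessimistically, as in offline reinforcement learning (Jin et al., 2021). We also borrow the use of the law of the optimal action as a design (Russo and Van Roy, 2016), and of minimax duality to remove the prior (Bubeck et al., 2015).

## 3 Preliminaries

The action set $\mathcal A$ is a compact subset of the unit ball that spans $\mathbb R^d$, and $\|\theta\|\le1$. A *profile* is a list of precisions $w_1\ge\dots\ge w_T>0$ with $T\ge d$, so that $S_k=\sum_{i>k}w_i$. The learner knows the profile. Round $t$ proceeds as follows.

1. The learner plays $a_t\in\mathcal A$.
2. A *schedule* picks an unused entry of the profile to be $\sigma_t^{-2}$. It may use $a_1,\dots,a_t$ and its own randomness.
3. The learner sees $\sigma_t$ and $r_t=\langle a_t,\theta\rangle+\sigma_t\zeta_t$, where the $\zeta_t$ are independent standard Gaussians.

The learner then recommends $\hat a$. Its simple regret is $\mathrm{SR}=\mathbb E\langle a_*-\hat a,\theta\rangle$, where $a_*$ is an optimal action. We study two minimax values:

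$$R_{\rm ad}(w)=\sup_{\mathcal A}\ \sup_{\text{schedule}}\ \inf_{\text{learner}}\ \sup_\theta\ \mathrm{SR},\qquad R_{\rm fix}(w)=\sup_{\mathcal A}\ \inf_{\text{learner}}\ \sup_{\text{fixed order}}\ \sup_\theta\ \mathrm{SR}.$$

**Remark 3.1.** In $R_{\rm ad}$ the learner knows the rule that generates the variances, as it may in the lower bound of Zhao et al. A lower bound on $R_{\rm ad}$ therefore also applies to learners with less knowledge, such as VAEE. In $R_{\rm fix}$ the order ignores the actions but is hidden.

**Heavy and light rounds.** Given $L\ge2$, let $j$ be the largest $i\in\{1,\dots,d\}$ with $w_{d-i+1}<i/(L\Phi^2)$, or $0$ if there is none. Put $k=d-j$. Call the rounds carrying $w_1,\dots,w_k$ *heavy* and the others *light*. The learner resolves ties by giving each observed precision the first unused index with that value. By definition,

$$\sum_{i\le k}\frac1{w_i}\le L\Phi^2\sum_{i=j+1}^d\frac1i. \tag{1}$$

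If $j\ge1$, then also

$$w_{k+1}<\frac{j}{L\Phi^2},\qquad S_k\ge\frac{j^2}{\Phi^2},\qquad S_d\ge S_k-jw_{k+1}\ge\frac{j^2}{2\Phi^2}. \tag{2}$$

**Recommendation.** Both algorithms take a finitely supported distribution $\pi$ on $\mathcal A$ with $\Sigma_\pi=\mathbb E_\pi aa^\top\succ0$, which we call a *design*. They replace $a$ by $\Sigma_\pi^{-1/2}a$ and $\theta$ by $\Sigma_\pi^{1/2}\theta$, so that $\mathbb E_\pi aa^\top=I$. Let

$$V_t=\sum_{s\le t}\sigma_s^{-2}a_sa_s^\top,\qquad \hat\theta=V_T^{-1}\sum_t\sigma_t^{-2}a_tr_t.$$

For a matrix $M\succ0$ specified later, they recommend

$$\hat a\in\arg\max_{a\in\mathcal A}\ \langle a,\hat\theta\rangle-\tfrac12a^\top Ma. \tag{3}$$

## 4 Linear Bandits with Action-Dependent Schedules

### 4.1 Case Study on Why the Order Matters

Suppose $d-j$ rounds are noiseless, and the many others have total precision $S$. If the noiseless rounds come first, they reduce the problem to dimension $j$, which suggests regret $j/\sqrt S$.

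Other orders raise two difficulties. A heavy round may land on a direction in which many light rounds were already invested. Also, heavy rounds are not exactly noiseless, so their actions must stay well conditioned although none can be spared.

### 4.2 The Pool-and-Retire Design

The algorithm keeps a subspace $U$ of unresolved directions. To *retire* a direction in $U$ is to replace $U$ by the orthogonal complement of that direction within $U$. Each heavy round retires one direction. Light rounds are pooled until they can retire the other $j$.

Set $\varepsilon=1/(200\ell)$ and split the profile with $L=\varepsilon^{-5}$. Put

$$\bar j=\max\{j,1\},\qquad Z=\bar j\ell/\varepsilon,\qquad B=10Z/\varepsilon^2,\qquad m_0=200Z.$$

Inside the algorithm, all precisions are multiplied by $L\Phi^2/\bar j$.

Let $m=\dim U$, let $P$ be the orthogonal projection onto $U$, and let $Q=I-P$. Define

$$\Gamma=\Big(V_t+\frac{I}{10Z}\Big)^{-1},\qquad H=(P\Gamma P)^{-1},\qquad X=\frac{\operatorname{tr}H}{m},\qquad Y=\operatorname{tr}(Q\Gamma).$$

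The inverse defining $H$ is taken on $U$ and extended by zero. Thus $X$ measures the precision pooled in $U$, and $Y$ measures the error in the retired directions. For an action $a$ with $u=Pa\ne0$, let

$$g(a)=\frac{(Qa)^\top\Gamma(Qa)}{\|u\|^2},\qquad h(a)=\frac{u^\top Hu}{\|u\|^2}.$$

To *select* an action is to minimize, over $a\in\operatorname{supp}\pi$ with $\|Pa\|^2\ge\varepsilon m$,

$$\operatorname{cost}(a)=\frac{m\,g(a)}{Z}+\frac{\xi\,h(a)}{B(m-1)}.$$

The weight $\xi$ is set below, and the second term is omitted when $\xi=0$.

**Algorithm 1 (Pool-and-Retire).** Start with $U=\mathbb R^d$ and $q=G=0$.

1. **Pooling.** While $m>m_0$ and $q<j$:
   - Set $\xi=\exp((G-X)/B)$, select $a$, and play it once. Let $w$ be the observed precision.
   - If the round is heavy, retire $Pa$. Otherwise set $G\leftarrow\min\{G+\varepsilon w/5,\,3B\}$.
   - While $q<j$ and $\|H\|>m$, retire a top eigenvector of $H$ and increase $q$ by one.
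2. **Finishing.** While $m>0$:
   - Set $\xi=0$ and select $a$.
   - Repeat $a$ until a heavy round arrives, or until $q<j$ and these repetitions have total precision at least $1$. If no heavy round arrived, increase $q$ by one.
   - Retire $Pa$.

Any remaining rounds are spent on a fixed action.

### 4.3 Theoretical Results

**Theorem 4.1.** For every profile, every design $\pi$ and every schedule, Algorithm 1 always produces an invertible $V_T$ with

$$\operatorname{tr}V_T^{-1/2}\le C\ell^{9/2}\Phi,$$

where $V_T$ uses the original precisions. Consequently $R_{\rm ad}(w)\le C\ell^{9/2}\Phi$.

**Remark 4.2.** Algorithm 1 does not know the schedule. Knowledge of the schedule is used only to choose $\pi$. The logarithmic factor depends on neither $T$ nor the range of the variances.

**Remark 4.3.** If $T=d$, Cauchy–Schwarz gives $S_{d-i}\ge i^2/\Lambda$, while $S_{d-i}\le iw_{d-i+1}$. Hence $\Lambda/\ell\le\Phi^2\le\Lambda$. With no rounds to spare, the total variance is again the right measure.

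## 5 Linear Bandits with an Unknown Fixed Order

### 5.1 Volume Sampling with One Redraw

A *volume sample* is a random basis $(b_1,\dots,b_d)$ with probability $\det(b_1,\dots,b_d)^2\prod_i\pi(b_i)/d!$. Split the profile with $L=2$. If $j\ge1$, let

$$\mathcal C=\{j,2j,4j,\dots\}\cap[1,d],\qquad s_m=\frac{S_d}{2\ell m}.$$

If $j=0$, let $\mathcal C=\{0\}$.

**Algorithm 2 (Redraw).**

1. Draw a volume sample. Slot $i$ holds $b_i$. Its *load* is the precision it has received, and it is *open* until it receives a heavy round.
2. In each round, play the open slot of least load, breaking ties by index. Stop as soon as the number $m$ of open slots lies in $\mathcal C$ and every open slot has load at least $s_m$.
3. Redraw the open slots from their conditional law given the closed ones. Go through them by index, playing each until it receives a heavy round. If no slot is open, play a fixed action.

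### 5.2 Simple Regret Bound

**Theorem 5.1.** For every profile, $R_{\rm fix}(w)\le32\ell^2\Phi$. The bound is attained by Algorithm 2 with a suitable random design and recommendation (3).

## 6 Lower Bound

**Theorem 6.1.** For every profile,

$$R_{\rm ad}(w)\ge\frac1{128}\max_{0\le k<d}\frac{d-k}{\sqrt{\max\{S_k,d^2\}}}.$$

In particular, if $S_{d-1}\ge d^2$, then

$$\frac{\Phi}{128}\le R_{\rm ad}(w)\le C\ell^{9/2}\Phi.$$

**Remark 6.2.** The hard schedule gives the noisy rounds to one block of coordinates. The learner can divert a precise round to that block only by leaving other coordinates unobserved.

The next result needs no dependence on the actions.

**Theorem 6.3.** For $d\ge2$ and every profile, already on the unit ball,

$$R_{\rm fix}(w)\ge c\max_{0\le k\le d-2}\frac{d-k}{\sqrt{\ell\,(S_k+dw_{k+1}+d^2)}}.$$

Thus $R_{\rm fix}(w)$ equals $\Phi$ up to powers of $\ell$ whenever $\Phi$ is attained at some $k\le d-2$ with $S_k\ge\max\{dw_{k+1},d^2\}$. This includes the first row of Table 1 for $j\ge2$.

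**Remark 6.4 (Seeing variances late is costly).** Take the unit ball, $d-2$ rounds whose precision tends to infinity, and an even number $n\ge d^2$ of unit-variance rounds. With a hidden order, Theorem 6.3 forces regret $c/\sqrt{\ell n}$.

If the order is announced, draw a uniformly random orthonormal basis. Give one precise round to each of $d-2$ basis vectors, and split the other rounds equally between the last two. Rescale the actions by $\sqrt d$ and take $M=V_T^{-1/2}$. Rotation invariance and Lemma A.1 give $\mathrm{SR}\le\operatorname{tr}M\to\sqrt{8/(dn)}$. The gap is of order $\sqrt{d/\ell}$.

## 7 Conclusion and Future Work

The rate $\Phi$ marks how far the harmonic-mean bounds can be improved under action-dependent schedules. Three questions remain open. Our algorithms use the profile, whereas VAEE does not. We have not shown that a single learner attains $\Phi$ against all action-dependent schedules at once. Finally, we have not determined $R_{\rm fix}$ for all profiles outside the class described after Theorem 6.3.

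## References

- Ahlswede, Winter (2002). Strong converse for identification via quantum channels. *IEEE Trans. Inf. Theory*.
- Allen-Zhu, Li, Singh, Wang (2021). Near-optimal discrete optimization for experimental design: a regret minimization approach. *Math. Program.*
- Avron, Boutsidis (2013). Faster subset selection for matrices and applications. *SIAM J. Matrix Anal. Appl.*
- Batson, Spielman, Srivastava (2012). Twice-Ramanujan sparsifiers. *SIAM J. Comput.*
- Bubeck, Dekel, Koren, Peres (2015). Bandit convex optimization: $\sqrt T$ regret in one dimension. *COLT*.
- Dereziński, Warmuth (2018). Reverse iterative volume sampling for linear regression. *JMLR*.
- He, Gu (2025). Variance-dependent regret lower bounds for contextual bandits. arXiv:2503.12020.
- Hough, Krishnapur, Peres, Virág (2006). Determinantal processes and independence. *Probab. Surv.*
- Jia, Qian, Rakhlin, Wei (2024). How does variance shape the regret in contextual bandits? *NeurIPS*.
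- Jin, Yang, Wang (2021). Is pessimism provably efficient for offline RL? *ICML*.
- Kirschner, Krause (2018). Information directed sampling and bandits with heteroscedastic noise. *COLT*.
- Maiti, Xu, Jamieson (2026). On the power of adaptivity for $\varepsilon$-best arm identification in linear bandits. arXiv:2605.15663.
- Rusmevichientong, Tsitsiklis (2010). Linearly parameterized bandits. *Math. Oper. Res.*
- Russo, Van Roy (2016). An information-theoretic analysis of Thompson sampling. *JMLR*.
- Woeginger (1997). A polynomial-time approximation scheme for maximizing the minimum machine completion time. *Oper. Res. Lett.*
- Zhao, He, Zhou, Zhang, Gu (2023). Variance-dependent regret bounds for linear bandits and reinforcement learning: adaptivity and computational efficiency. *COLT*.
- Zhao, Jin, Wang, Tan, Xu, Gu (2026). Breaking the total variance barrier: sharp sample complexity for linear heteroscedastic bandits with fixed action set. arXiv:2607.23679.
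- Zhou, Gu, Szepesvári (2021). Nearly minimax optimal reinforcement learning for linear mixture Markov decision processes. *COLT*.

## Appendix A: Auxiliary Lemmas

**Lemma A.1.** Suppose the actions and $M$ are chosen without using rewards, and $V_T\succ0$. Then recommendation (3) satisfies

$$\mathrm{SR}\le\tfrac12\mathbb E\,a_*^\top Ma_*+\tfrac12\mathbb E\operatorname{tr}(M^{-1}V_T^{-1}).$$

*Proof.* Let $z=\hat\theta-\theta$. By (3),

$$\begin{aligned}\langle a_*-\hat a,\theta\rangle&\le\tfrac12a_*^\top Ma_*-\tfrac12\hat a^\top M\hat a+\langle\hat a-a_*,z\rangle\\&\le\tfrac12a_*^\top Ma_*+\tfrac12z^\top M^{-1}z-\langle a_*,z\rangle.\end{aligned}$$

Given the randomness of the learner and the schedule, $z$ has mean zero and covariance $V_T^{-1}$. ∎

**Lemma A.2.** Suppose each design $\pi$ is assigned a matrix $N_\pi\succeq0$ with $\operatorname{tr}N_\pi\le D$. Then some random design satisfies $\mathbb E\,a^\top\Sigma_\pi^{-1/2}N_\pi\Sigma_\pi^{-1/2}a\le3D$ for every $a\in\mathcal A$, written in the original coordinates.

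*Proof.* Write $N'_\pi=\Sigma_\pi^{-1/2}N_\pi\Sigma_\pi^{-1/2}$ and fix a design $\pi_0$. Every point of the compact convex set $\operatorname{conv}\{aa^\top:a\in\mathcal A\}$ is the second moment $\Sigma_\mu$ of a finitely supported $\mu$. For $\pi=(\mu+\pi_0)/2$ we have $\Sigma_\mu\preceq2\Sigma_\pi$, so $\operatorname{tr}(\Sigma_\mu N'_\pi)\le2D$. The minimax theorem, applied to this bilinear form, gives a finite mixture of the $N'_\pi$ whose value is at most $3D$ against every $aa^\top$. ∎

**Lemma A.3.** Let $V\succ0$ and orthonormal vectors $e_p,\dots,e_d$ be random, with $p\ge1$. Suppose $\mathbb E\sum_{i\ge m}e_i^\top V^{-1}e_i\le D/m$ for all $p\le m\le d$. Then $\mathbb E\sum_{i\ge p}e_i^\top V^{-1/2}e_i\le2\ell\sqrt D$.

*Proof.* We have $e_i^\top V^{-1/2}e_i\le(e_i^\top V^{-1}e_i)^{1/2}$. By Cauchy–Schwarz, each block $2^sp\le i<2^{s+1}p$ contributes at most $\sqrt D$. There are at most $1+\log_2d\le2\ell$ blocks. ∎

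## Appendix B: Proof of Theorem 4.1

We use the rescaled precisions. By (1),

$$j+\sum_{i\le k}1/w_i\le\bar j\ell. \tag{4}$$

If $j\ge1$, then by (2) each light round has precision below $1$, and their total precision is at least $Lj$.

An *iteration* is one pass through either main loop. Primes denote values after an iteration. Consider the potential

$$\Psi=(m+1)Y/Z+\xi,$$

where $\xi=\exp((G-X)/B)$ up to the end of pooling and $\xi=0$ afterwards. Initially $\Psi\le1$. We prove by induction that $\Psi\le5$, so assume this at the start of an iteration. Note that $\|H\|\le m$ at the start of every pooling iteration.

**Step 1 (the selected action).** Let $\nu(a)=\pi(a)\|Pa\|^2/m$. Since $\mathbb E_\pi aa^\top=I$, this is a probability distribution, and

$$\mathbb E_\nu[mg]\le Y,\qquad \mathbb E_\nu h=X,\qquad \nu\{\|Pa\|^2<\varepsilon m\}\le\varepsilon.$$

Hence the selected action exists and satisfies

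$$\operatorname{cost}(a)\le\frac A{1-\varepsilon},\qquad A:=\frac YZ+\frac{\xi X}{B(m-1)}. \tag{5}$$

During pooling, $\xi X/B=\xi G/B-\xi\ln\xi\le3\xi+1$, so $A\le(3\Psi+1)/(m-1)$. During finishing, $A=Y/Z$. In both cases

$$A\le32/m. \tag{6}$$

Write $u=Pa$, $e=u/\|u\|$ and $\rho=(Qa)^\top\Gamma(Qa)=g\|u\|^2$. Let $w$ be the total precision received in the iteration.

**Step 2 (a light pooling round with no retirement).** Let $y=P\Gamma Qa$. Two applications of the Sherman–Morrison formula give

$$H'=H+\frac{(u+Hy)(u+Hy)^\top}{1/w+\rho-y^\top Hy}.$$

Here $y^\top Hy\le\rho$, because a Schur complement of $\Gamma$ is positive semidefinite.

By (5), (6) and $m>200Z$, we have $mg\le1/4$. Therefore $\|Hy\|^2\le m\rho\le\|u\|^2/4$, and

$$\operatorname{tr}H'-\operatorname{tr}H\ge\frac{\|u\|^2}{4(1/w+\rho)}\ge\frac m{4/(\varepsilon w)+1}\ge\frac{\varepsilon wm}5.$$

So $X$ grows at least as much as $G$. Since $Y'\le Y$, we get $\Psi'\le\Psi$.

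**Step 3 (retiring $Pa$ and nothing else).** Let $v=e^\top\Gamma'e$. Since $u=a-Qa$, Cauchy–Schwarz gives, for every $x$,

$$\langle u,x\rangle^2\le(1/w+\rho)\big(w\langle a,x\rangle^2+x^\top\Gamma^{-1}x\big).$$

Thus $u^\top\Gamma'u\le1/w+\rho$. Together with $Y'\le Y+v$, this yields

$$mv\le mg+\frac1{\varepsilon w},\qquad mY'-(m+1)Y\le mv-Y. \tag{7}$$

We claim that

$$\Psi'-\Psi\le6\varepsilon A+\frac2{\varepsilon wZ}. \tag{8}$$

During finishing, this follows from (5) and (7). During pooling, we must also bound the loss in $\operatorname{tr}H$. We use two estimates.

First, $\Gamma'\preceq\Gamma$, so Cauchy interlacing shows that retiring any $p$ directions gives

$$\operatorname{tr}H'\ge\operatorname{tr}H-pm. \tag{9}$$

Second, put $x=P'He$ and $N=P'HP'=HP'-ex^\top$. Then $\operatorname{tr}N=\operatorname{tr}H-h$ and $\|x\|^2\le mh\le m^2$. Also $H\Gamma'H\preceq H\Gamma H=H$, so

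$$\operatorname{tr}(N^\top\Gamma'N)\le\operatorname{tr}N+2\sqrt{v\,x^\top Hx}+v\|x\|^2\le\operatorname{tr}N+2m\sqrt{vh}+m^2v.$$

Expanding $\|H'^{1/2}-H'^{-1/2}N\|_F^2\ge0$ on $U'$ gives $\operatorname{tr}H'\ge2\operatorname{tr}N-\operatorname{tr}(N^\top\Gamma'N)$. Therefore

$$\operatorname{tr}H'\ge\operatorname{tr}H-(\sqrt h+m\sqrt v)^2\ge\operatorname{tr}H-(1+\varepsilon)(h+m^2v/\varepsilon).$$

Combining the two estimates gives $X'\ge X+\delta_0-\delta_1$, where

$$\delta_0=\frac X{m-1},\qquad \delta_1=\frac{\min\{m,\ (1+\varepsilon)(h+m^2v/\varepsilon)\}}{m-1}.$$

Both numbers lie in $[0,2]$. Using $\exp(s)\le1+s+s^2$ for $|s|\le1$, and $2/B\le\varepsilon$, we obtain

$$\xi'-\xi\le\frac\xi B\big[(1+\varepsilon)\delta_1-(1-\varepsilon)\delta_0\big].$$

Now $m/(m-1)\le2$ and $2\xi/(\varepsilon B)\le\varepsilon/Z$. With (7), this gives

$$\Psi'-\Psi\le(1+\varepsilon)^3\Big[\operatorname{cost}(a)+\frac1{\varepsilon wZ}\Big]-(1-\varepsilon)A.$$

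Claim (8) follows from (5) and $\varepsilon\le1/200$.

**Step 4 (a pooling iteration that retires $p\ge1$ eigenvectors).** At most $p+1$ directions are retired. By (9), $X'\ge X-p-1$, and $G'\le G+1$. Since $p\le j\le B/3$,

$$\xi'\le\xi\exp(3p/B)\le\xi+30p/B.$$

A unit eigenvector $x$ retired at dimension $n$ has $x^\top\Gamma'x<1/n$. Its retirement therefore raises $(\dim U+1)Y$ by at most $1$.

If the round is heavy, then by (5) and (7) the retirement of $Pa$ raises the first term of $\Psi$ by at most

$$\frac{mv-Y}Z\le2\varepsilon A+\frac{10}B+\frac1{\varepsilon wZ}.$$

As $B\ge40Z$, the increase in $\Psi$ is at most $2p/Z$, plus the right side of (8) if the round is heavy.

**Step 5 (summing the increments).** Iterations that retire $Pa$ start at distinct values of $m$. By (4), the sum of $1/w$ over them is at most $\bar j\ell$. At most $j$ eigenvectors are retired. Hence, by (6),

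$$\Psi\le1+192\varepsilon\ell+\frac{2\bar j\ell}{\varepsilon Z}+\frac{2j}Z\le5.$$

This closes the induction. The same estimates give $(m+1)Y\le5Z$ after each individual retirement.

**Step 6 (all directions are retired).** Suppose the rounds run out with $m\ge1$. Every heavy round retired a direction, so $m=j-q$. Thus $q<j$ throughout, and finishing began at some dimension at most $m_0$.

Each finishing iteration received less than $2$ units of light precision. Pooling therefore received at least

$$Lj-2m_0=\frac{200Z}{\varepsilon^3}-400Z\ge\frac{15B}\varepsilon.$$

So pooling took place and ended with $G=3B$. At that moment, $\xi\le5$ gives $X\ge(3-\ln5)B>m_0$. But $q<j$ gives $X\le\|H\|\le m\le m_0$, a contradiction.

**Step 7 (conclusion).** Let $e_m$ be the unit direction retired at dimension $m$. Since $\Gamma$ only decreases, Step 5 shows that its final value satisfies

$$\sum_{i\ge m}e_i^\top\Gamma e_i\le5Z/m\qquad(1\le m\le d).$$

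In particular $\Gamma^{-1}\succeq I/(5Z)$, so $V_T\succeq\Gamma^{-1}/2$. Lemma A.3 gives $\operatorname{tr}V_T^{-1/2}\le2\ell\sqrt{10Z}$. Undoing the rescaling,

$$\operatorname{tr}V_T^{-1/2}\le D:=2\ell\sqrt{10ZL/\bar j}\;\Phi\le C\ell^{9/2}\Phi.$$

Finally, fix a schedule. Take $M=V_T^{-1/2}$ and $N_\pi=\mathbb E M$, and draw $\pi$ as in Lemma A.2. Lemma A.1 gives $\mathrm{SR}\le2D$ for every $\theta$. ∎

## Appendix C: Proof of Theorem 5.1

Fix the order of the variances. It determines all slot indices and loads, independently of the sampled vectors.

**Step 1 (the stopping condition is met).** For $j=0$, it is met when the last slot closes. Let $j\ge1$, and suppose it is never met, even after the last round.

For $j\le m\le d$, let $\lambda_m$ be the least open load at the last moment when $m$ slots are open. This quantity is nonincreasing in $m$, and $\lambda_m<s_m$ for $m\in\mathcal C$. Hence $\lambda_m<S_d/(\ell m)$ for all $m\ge j$.

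The slot closed when $m$ slots were open had light load $\lambda_m$. Each of the $j$ surviving slots has load at most $\lambda_j$ plus the precision of its last round. These last rounds have total precision at most $S_k-S_d$. Therefore

$$S_d\le j\lambda_j+\sum_{m>j}\lambda_m<\frac{S_d}\ell\big(1+\ln(d/j)\big)\le S_d,$$

a contradiction.

**Step 2 (volume sampling).** For a fixed set $F$ of slots, let $P_F$ project onto the orthogonal complement of $\{b_i:i\in F\}$. A volume sample is exchangeable. Writing the determinant as a product of successive distances shows that, given $b_F$, any other slot has law $\pi(a)\|P_Fa\|^2/(d-|F|)$. Consequently

$$\mathbb E[P_{F\cup\{i\}}\mid b_F]=\Big(1-\frac1{d-|F|}\Big)P_F\qquad(i\notin F), \tag{10}$$

$$\mathbb E\|P_{F\setminus\{i\}}b_i\|^{-2}\le\frac1{d-|F|+1}\qquad(i\in F). \tag{11}$$

Suppose $V\succ0$ and $V\succeq\sum_{i\in F}b_ib_i^\top/v_i$, for fixed $v_i>0$. Expanding in the basis dual to $b_F$ within its span gives

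$$\operatorname{tr}\big((I-P_F)V^{-1}\big)\le\sum_{i\in F}v_i\|P_{F\setminus\{i\}}b_i\|^{-2}.$$

Apply this bound and (11) to each initial segment of $F$. Then apply Lemma A.3 to the Gram–Schmidt vectors, labelled $e_d,e_{d-1},\dots$. We obtain

$$\mathbb E\operatorname{tr}\big((I-P_F)V^{-1/2}\big)\le2\ell\Big(\sum_{i\in F}v_i\Big)^{1/2}. \tag{12}$$

**Step 3 (a symmetrized information matrix).** At the redraw, let $K$ be the closed slots and $J$ the $m$ open slots. Let $b'_i$ be the redrawn vectors, and let $K'\subset J$ be the $m-j$ slots that later receive heavy rounds. Put $\Lambda_0=2\ell\Phi^2$ and

$$\bar V_1=\frac{|K|}{\Lambda_0}\sum_{i\in K}b_ib_i^\top+s_m\sum_{i\in J}b_ib_i^\top,\qquad \bar V=\bar V_1+\frac{|K'|}{\Lambda_0}\sum_{i\in K'}b'_ib_i'^\top.$$

Empty sums are omitted. Let $P$ project onto the orthogonal complement of $b_K$ and $b'_{K'}$. By (12),

$$\mathbb E\operatorname{tr}\big((I-P)\bar V^{-1/2}\big)\le2\ell\sqrt{2\Lambda_0}.$$

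If $j=0$, then $P=0$. Otherwise, (10) gives $\mathbb E[P\mid b]\preceq(j/m)I$, and (2) gives $m/s_m\le2\Lambda_0m^2/j^2$. Operator monotonicity of the square root gives $\bar V^{-1/2}\preceq\bar V_1^{-1/2}$. Using (12) for the original basis,

$$\mathbb E\operatorname{tr}(P\bar V^{-1/2})\le\frac jm\,\mathbb E\operatorname{tr}\bar V_1^{-1/2}\le\frac jm\,2\ell\sqrt{\Lambda_0+m/s_m}\le2\ell\sqrt{3\Lambda_0}.$$

Altogether,

$$\mathbb E\operatorname{tr}\bar V^{-1/2}\le9\ell^{3/2}\Phi. \tag{13}$$

**Step 4 (regret).** Take $M=\ell^{-1/2}\bar V^{-1/2}$. Let $V^\circ$ be $\bar V$ with the coefficients on $K$ and $K'$ replaced by the heavy precisions actually received. Then $V_T\succeq V^\circ$.

For any spanning vectors $x_i$,

$$x^\top\Big(\sum_ix_ix_i^\top/v_i\Big)^{-1}x=\min\Big\{\sum_iv_iy_i^2:\ \sum_iy_ix_i=x\Big\}.$$

So $\mathbb E\operatorname{tr}(M^{-1}(V^\circ)^{-1})$ is concave and nondecreasing in the heavy variances. By exchangeability, it is symmetric within $K$ and within $K'$. By (1), the variances in each group sum to at most $\Lambda_0$. Averaging over permutations within the groups and using (13),

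$$\mathbb E\operatorname{tr}(M^{-1}V_T^{-1})\le\mathbb E\operatorname{tr}(M^{-1}\bar V^{-1})\le9\ell^2\Phi.$$

The law of $M$ depends on the order only through $m$, so write it as $M_m$. Let $N_\pi=\sum_{m\in\mathcal C}\mathbb EM_m$. This matrix does not depend on the order, and $\operatorname{tr}N_\pi\le18\ell^2\Phi$ by (13) and $|\mathcal C|\le2\ell$.

Draw $\pi$ as in Lemma A.2. Since $\mathbb EM_m\preceq N_\pi$, Lemma A.1 gives $\mathrm{SR}\le\frac12(54+9)\ell^2\Phi\le32\ell^2\Phi$ for every order and every $\theta$. ∎

## Appendix D: Proof of Theorem 6.1

Fix $k<d$, and put $j=d-k$ and $n=\lceil j/2\rceil$. Here *heavy* refers to the first $k$ entries of the profile, and $e_i$ is the $i$-th coordinate vector.

**Step 1 (the instance).** The action set is the union of

$$\mathcal A_1=\{\pm1/\sqrt n\}^n\times\{0\}^{d-n},\qquad \mathcal A_2=\{\pm e_i:i>n\}.$$

The schedule gives a light round to an action in $\mathcal A_1$ and a heavy round to an action in $\mathcal A_2$. If the required kind has run out, it uses the other kind. Let

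$$\Delta=\min\Big\{\frac14,\ \frac n{2\sqrt{S_k}}\Big\},\qquad \theta_s=\Big(\frac{\Delta s}{\sqrt n},\,0\Big),\quad s\in\{\pm1\}^n.$$

Fix a learner, and let $E$ be the event that an action in $\mathcal A_1$ receives a heavy round. On $E$, the light rounds ran out first, so all of them went to $\mathcal A_1$. Thus $\mathcal A_2$ is played at most $k-1$ times in the whole run. At least $j-n+1\ge j/2$ coordinates $i>n$ are then never played.

**Step 2 (the case $\mathbb P_{\theta_s}(E)\ge1/8$ for some $s$).** Consider the alternatives $\theta_s\pm e_i/2$ for $i>n$. They lie in the unit ball, and there are at most $2d$ of them.

On the event that coordinate $i$ is never played, both of its alternatives give the same law of the transcript as $\theta_s$. Any recommendation has regret at least $1/4$ under one of the two. Averaging over the alternatives, one of them has

$$\mathrm{SR}\ge\frac1{2d}\cdot\frac14\cdot\frac18\cdot\frac j2=\frac j{128d}.$$

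**Step 3 (the case $\mathbb P_{\theta_s}(E)<1/8$ for all $s$).** Let $\hat s$ be the sign pattern of $\hat a$ if $\hat a\in\mathcal A_1$, and a fixed pattern otherwise. The regret under $\theta_s$ is at least $(\Delta/n)\,|\{i:\hat s_i\ne s_i\}|$.

Modify the learner so that it stops and outputs a fixed pattern just before $E$ would occur. For $s,s'$ differing in one coordinate, the stopped transcripts have Kullback–Leibler divergence at most

$$\tfrac12S_k(2\Delta/n)^2\le\tfrac12.$$

By Pinsker's inequality, their total variation distance is at most $1/2$. For uniformly random $s$, the stopped learner therefore errs on each coordinate with probability at least $1/4$. The original learner errs with probability at least $1/4-1/8$, so some $\theta_s$ has $\mathrm{SR}\ge\Delta/8$.

In both cases $\mathrm{SR}\ge j/(128\max\{d,\sqrt{S_k}\})$. Maximizing over $k$ completes the proof. ∎

## Appendix E: Proof of Theorem 6.3

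Fix $k\le d-2$, put $j=d-k$, and call the first $k$ entries of the profile heavy. Let $\mathcal A$ be the unit ball, and set

$$\alpha=\frac d{32(S_k+dw_{k+1}+d^2)},\qquad \tau^2=\frac\alpha{\ln(16d/j)},\qquad \theta\sim\mathcal N(0,\tau^2I).$$

Draw the order independently of $\theta$ and of the learner, as follows. While both kinds of rounds remain, let $w$ be the next light precision. Use a heavy round with probability $2\alpha w/(1+2\alpha w)$, and otherwise use that light round. When one kind runs out, use the rest.

Let $U$ be the orthogonal complement of the actions played in heavy rounds. At the end $\dim U\ge j$, so we can choose orthonormal $x_1,\dots,x_{j-1}\in U$ orthogonal to $\hat a$.

**Step 1 (these directions receive little precision).** We claim that, with probability at least $3/4$,

$$\frac1{j-1}\sum_ix_i^\top V_Tx_i\le\tau^{-2}. \tag{14}$$

If $k<d/2$, the left side is always at most $S_k/(j-1)\le4S_k/d\le\tau^{-2}$. So assume $k\ge d/2$.

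Let $H$ be the compression of $V_t$ to the current $U$, and let $F=\operatorname{tr}_U\exp(\alpha H)$. Initially $F=d$. An action orthogonal to $U$ leaves $F$ unchanged. For any other action, let $e$ be its normalized projection onto $U$, and let $f=e^\top\exp(\alpha H)e$.

- In a light round, use the Golden–Thompson inequality $\operatorname{tr}\exp(A_1+A_2)\le\operatorname{tr}(\exp A_1\exp A_2)$ for symmetric matrices. It gives $F'\le F+(\exp(\alpha w)-1)f\le F+2\alpha wf$.
- In a heavy round, apply Jensen's inequality $\exp(\alpha x^\top Hx)\le x^\top\exp(\alpha H)x$ to an eigenbasis of the new compression. It gives $F'\le F-f$.

By the choice of probabilities, $F$ is a supermartingale until one kind of round runs out. At that time, $F\le8d$ with probability at least $7/8$.

With an unlimited supply of heavy rounds, the expected number used before the light rounds end would be $2\alpha S_k\le k/8$. So the light rounds run out first with probability at least $7/8$, and after that $F$ cannot increase.

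Hence the final $F$ is at most $8d$ with probability at least $3/4$. On this event, Jensen's inequality gives

$$\exp\Big(\frac\alpha{j-1}\sum_ix_i^\top V_Tx_i\Big)\le\frac F{j-1}\le\frac{16d}j,$$

which is (14).

**Step 2 (from uncertainty to regret).** Given the transcript, the order and the learner's randomness, $\theta$ is Gaussian with covariance $(\tau^{-2}I+V_T)^{-1}$. Let $y=(\langle x_i,\theta\rangle)_{i<j}$, with conditional covariance $\Sigma$. Under (14),

$$\operatorname{tr}\Sigma\ge\sum_i\frac1{\tau^{-2}+x_i^\top V_Tx_i}\ge\frac{(j-1)\tau^2}2\ge\frac{j\tau^2}4.$$

A Gaussian vector with any mean satisfies

$$\mathbb E\exp\Big(-\frac{\|y\|^2}{2b}\Big)\le\det(I+\Sigma/b)^{-1/2}\le\sqrt{b/\operatorname{tr}\Sigma}.$$

So $\mathbb P(\|y\|^2\le b)\le\sqrt{3b/\operatorname{tr}\Sigma}$, which is below $1/4$ for $b=j\tau^2/200$. Also, $\|\theta\|\le2\tau\sqrt d$ with probability at least $3/4$, and $2\tau\sqrt d\le1$.

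Therefore, with probability at least $1/4$, we have both $\|\theta\|\le1$ and

$$\|\theta\|-\langle\hat a,\theta\rangle\ge\|\theta\|-\sqrt{\|\theta\|^2-\|y\|^2}\ge\frac{\|y\|^2}{2\|\theta\|}\ge\frac{j\tau}{800\sqrt d}.$$

Regret is nonnegative. So some fixed order and some $\theta$ in the unit ball give $\mathrm{SR}\ge j\tau/(3200\sqrt d)$. Substituting $\tau$ and maximizing over $k$ proves the theorem. ∎
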